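# Stable Identification of Causal Factors for Text Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural causal model for summarization of Chen et al. comes with an identifiability theorem: a learned model that reproduces the data distribution exactly also recovers the latent content and style factors. Training, however, gives only an approximate fit. We show that under additive noise the theorem does not survive approximation. Models that satisfy all of its other hypotheses can fit arbitrarily well while their core-content factor becomes independent of the true one given the confounder. We then find the only obstruction: increasingly accurate fits recover the factors if and only if the learned prior carries no excess information about the confounder in the limit. Quantitatively, Hellinger misfit $\varepsilon$ and excess information $\eta$ give a coordinate-wise error $O(\sqrt{\eta+\omega(\varepsilon)})$, uniformly over all measurable learned decoders. For smooth true models, $\omega$ is linear under Laplace noise and smaller than every power of $1/\log(1/\varepsilon)$ under Gaussian noise, and both rates are optimal. As a consequence, a penalty computed from the prior alone makes likelihood training consistent.

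## 1 Introduction

A summary should keep the main points of a document and leave out its incidental details. Chen et al. [1] formalized this with a structural causal model (SCM) that has four latent factors: Core-Content (CC), Side-Content (SC), Document-Style (DS) and Summary-Style (SS). An observed confounder $u$, such as a topic label, changes their distribution, and the data are noisy nonlinear functions of them. The main theorem of [1] states that the factors are identifiable when $u$ varies enough.

That theorem requires the learned and true data distributions to be equal. The requirement is justified in [1] by universal approximation, which only makes the two distributions close. The difference matters because noise hides fine detail. For instance, a learned prior can separate the topics far better than the true prior does, and a rapidly oscillating decoder can interleave them again on a scale below the noise. Such a model fits almost perfectly, yet its CC factor may say nothing about the core content beyond the topic.

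In this work, we determine when an approximate fit identifies the factors, and how accurately. The answer depends on one number, the *excess information* $\eta$. It measures how much better $u$ can be predicted from the learned factors than from the true ones.

Specifically, Theorem 1 bounds the identification error of every learned model by its misfit and its excess information. It also shows that $\eta\to0$ is necessary and sufficient for recovery. The theorem of [1] is the case of zero misfit and injective decoders. Theorem 2 gives explicit rates. Theorem 3 shows that these rates are optimal and that fit alone guarantees nothing.

From these results we derive two learning rules that prefer the least informative prior. Neither restricts the smoothness or the capacity of the decoder. We know of no earlier stability theorem for this SCM, or for the noisy identifiable VAE underlying it, that allows unrestricted decoders.

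## 2 Related Work

**Identifiability under an Exact Fit.** Auxiliary variables make nonlinear ICA identifiable [4]. Khemakhem et al. [3] proved this for exponential-family priors with additive noise, and Sun et al. [5] applied the idea to separate causal from non-causal factors. The proof in [1] builds on [3, 5], and was extended to general graphs between factors and observations in [2]. Other work allows unknown noise [6] or general conditionally independent views [7]. All of these results start from equal distributions.

**Approximate Identifiability.** Finite-sample bounds for contrastive nonlinear ICA [8, 9] concern noiseless observations and encoder classes of controlled complexity. The robustness results of [10] and [11] rest on near-isometry or bi-Lipschitz conditions. Closest to our negative result, Nielsen et al. [12] showed that softmax models can be close in KL divergence and still have dissimilar representations. Our mechanism is the interaction of noise with an oscillating decoder, and it operates even with a fixed prior close to the true one.

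**Tools.** Comparing priors by their informativeness goes back to Blackwell [13], and we use the standard decomposition of the Brier score [14]. Bounding a Bregman distance by an excess penalty plus a linear term comes from variational regularization [15]. We take the likelihood-ratio step from [3] and the use of pairs of observations from [1, 5]. Lemma 6 is a quantitative form of the uniqueness of independent components and subspaces [16, 17]. Its proof uses Hessians of cumulant functions [18] and a linearization familiar from estimating functions [19]. The two noise regimes are those of deconvolution [20]. Approximation of maps by diffeomorphisms is studied in [21].

## 3 A Quantitative View on Identifiability

We first recall the SCM of [1]. We then turn its equivalence relation into an error measure and state our results.

### 3.1 Structural Causal Model

The confounder $u$ takes the values $0,\dots,m$, which we weight equally. The latent vector $z=(l_{cc},l_{sc},l_{ds},l_{ss})$ has scalar coordinates $z_i$. There are four observed *views*: the document $x$, the summary $y$, the core topics $ct$ and the side topics $st$. Their parents are
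$$z_x=(l_{cc},l_{sc},l_{ds}),\qquad z_y=(l_{cc},l_{ss}),\qquad z_{ct}=l_{cc},\qquad z_{st}=l_{sc}.$$
Given $u$, the vectors $l_{cc}$, $l_{sc}$ and $(l_{ds},l_{ss})$ are independent. The two style factors may be linked in any way. Within each factor the coordinates are independent given $u$, with densities
$$p(z_i\mid u)=\frac{Q_i(z_i)}{Z_i(u)}\exp\big(\lambda_i(u)\cdot T_i(z_i)\big),\qquad T_i:\mathbb R\to\mathbb R^{k_i}.\tag{1}$$
For a view $o$, let $T_o$ and $\lambda_o$, with values in $\mathbb R^{K_o}$, stack these quantities over the coordinates of $z_o$. Let $Z_o$ be the product of the corresponding $Z_i$.

The noiseless outputs are $w_o=f_o(z_o)$, stacked as $w\in\mathbb R^D$. We observe $u$ and $w+\xi$, where $\xi\sim\nu$ is independent of $(u,z)$. Write $\mu_u$ for the law of $w$ given $u$, and $P_u=\mu_u*\nu$.

The true model $\Theta$ satisfies four assumptions.

- **(A1) Noise.** The characteristic function $\hat\nu$ is nonzero on a dense set.
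- **(A2) Invertibility.** Each $f_o$ is continuous. It has a Borel left inverse $e_o$, defined on the whole output space and continuous at each point of the range of $f_o$. We fix such an $e_o$.
- **(A3) Regularity.** $Q_i>0$, $T_i$ is $C^1$, and the entries of $T_i$ together with $1$ are linearly independent. Call $i$ *Gaussian* if $k_i=1$ and $T_i(z_i)$ is normal given $u=0$. Each $z_o$ has at most one Gaussian coordinate.
- **(A4) Variety.** For each $o$, the vectors $\lambda_o(u)-\lambda_o(0)$ span $\mathbb R^{K_o}$.

The last condition in (A3) is automatic when all $k_i\ge2$, for example for normal priors with $T_i(z)=(z,z^2)$. It takes the place of the conditions that [1] imports from [3]. Some such condition is needed, since two unit-variance normal coordinates of $l_{cc}$ with $T_i(z)=z$ can be rotated.

A *learned model* $\tilde\Theta$ is any model of the form above with the same dimensions, the same $k_i$ and the same $\nu$. It need not satisfy (A2)–(A4). Its functions $\tilde Q_i,\tilde T_i,\tilde f_o$ are only required to be Borel. Tildes mark its laws and expectations.

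### 3.2 Identifiability Analysis

Let $X_o=T_o(e_o(w_o))$ be the true sufficient statistics of an output. Under $\tilde\Theta$ this means $X_o=T_o(e_o(\tilde f_o(\tilde z_o)))$. We compare $X_o$ with the learned statistics that produced the output.

**Definition 1 (Identification error).** An *alignment* is a vector $a$ with blocks $a_i=A_i\tilde T_{\pi(i)}(\tilde z_{\pi(i)})+v_i$. Here $\pi$ is a permutation of the coordinates that preserves each of the four factors, the $A_i$ are invertible matrices, and the $v_i$ are constant vectors. Let $a_o$ be the part of $a$ that belongs to $z_o$. For $r>0$,
$$\operatorname{err}_r(a)^2=\max_o\ \tilde{\mathbb E}\Big[\mathbf 1\{|X_o|\le r\}\,\min\big(1,|X_o-a_o|^2\big)\Big].$$

Thus $\operatorname{err}_r(a)=0$ for all $r$ means that $X_o=A\tilde T_o+v$ almost surely, with $A$ a block permutation matrix as in [3]. Together with equality of the data distributions, this is the $\sim_P$ equivalence of [1].

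**Definition 2 (Misfit and excess information).** Let $J(\Theta)=\sum_o\mathbb E\sum_{j=0}^m p(u=j\mid z_o)^2\in(0,4]$. For a learned model, put
$$\varepsilon=\max_u\Big(\int\big(\sqrt{dP_u}-\sqrt{d\tilde P_u}\big)^2\Big)^{1/2},\qquad \eta=\max\big(0,\ J(\tilde\Theta)-J(\Theta)\big).$$

The functional $J$ is a quadratic analogue of the mutual information between $u$ and the parents of each view. It depends only on the prior.

**Theorem 1 (Stable $\sim_P$ identifiability).** *Assume (A1)–(A4).*

*(a) There are constants $C_r$ and a nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$, depending only on the true model, such that every learned model has an alignment $a$ with*
$$\operatorname{err}_r(a)\le C_r\sqrt{\eta+\omega(\varepsilon)}\qquad\text{for all }r>0.\tag{2}$$

*(b) Let $\tilde\Theta_N$ be learned models with $\varepsilon_N\to0$. They have alignments with $\operatorname{err}_r(a_N)\to0$ for all $r$ if and only if $\eta_N\to0$.*

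Call $\Theta$ *tempered* if $w$ has all moments and each map $T_o\circ e_o$ is $C^\infty$, with every derivative growing at most polynomially. Say that $\nu$ is of *Laplace type* if $1/\hat\nu$ is a polynomial, as it is for independent Laplace coordinates.

**Theorem 2 (Rates).** *Assume in addition that $\Theta$ is tempered.*

*(a) If $\nu$ is of Laplace type, then (2) holds with $\omega(\varepsilon)=\varepsilon$.*

*(b) If $\nu$ is Gaussian, then (2) holds with $\omega(\varepsilon)=O\big((\log\frac1\varepsilon)^{-s}\big)$ as $\varepsilon\to0$, for every $s>0$.*

For the lower bounds, a *CC modification* of $\Theta$ is a model satisfying (A1)–(A4) that is obtained in two steps. One chooses a prior for $l_{cc}$, and then precomposes the decoders with a smooth diffeomorphism $h$ of that factor. The true core content of its outputs is $h(\tilde l_{cc})$. We call the prior *normal* if every $z_i$ is normal given $u$, with $T_i(z)=(z,z^2)$.

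**Theorem 3 (Sharpness).** *Assume (A1)–(A4), $\dim l_{cc}\ge2$, and that $\nu$ has a density.*

*(a) Every $\Theta$ has a sequence of CC modifications with $\varepsilon\to0$ along which, given $u$, the centered learned factor $\tilde l_{cc}$ and the true factor $h(\tilde l_{cc})$ converge jointly in law to independent vectors. No alignments make all the errors $\operatorname{err}_r$ tend to zero. If the noise is Gaussian or has independent Laplace coordinates, and $w$ has finite variance, then also $\mathrm{KL}(P_u\|\tilde P_u)\to0$.*

*(b) Let the prior be normal and $r>0$. There is $c>0$ such that, for all small $\varepsilon_0>0$ and $\eta_0\ge0$, some CC modification has $\varepsilon\le\varepsilon_0$, $\eta\le\eta_0$ and $\inf_a\operatorname{err}_r(a)\ge c\sqrt{\eta_0+\varepsilon_0}$.*

*(c) Fix a normal prior, and let $b>0$ satisfy $b(\varepsilon)=o\big((\log\frac1\varepsilon)^{-s}\big)$ for every $s$. There are a tempered model with this prior and standard Gaussian noise, numbers $\varepsilon_j\to0$, and CC modifications with $\eta=0$ and $\varepsilon\le\varepsilon_j$, such that $\inf_a\operatorname{err}_r(a)/b(\varepsilon_j)\to\infty$ for every $r$.*

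**Discussion.** (1) Suppose that $\varepsilon=0$ and the learned decoders are injective. Then $\tilde\mu_u=\mu_u$, and in both models the posterior of $u$ given $z_o$ is its posterior given $w_o$. Hence $\eta=0$, and (2) gives the theorem of [1], with one alignment for all views. This case does not use the continuity in (A2).

(2) An exact fit with injective decoders therefore forces $\eta=0$, but an approximate fit does not. Fixing $\eta_0$ and letting $\varepsilon_0\to0$ in the proof of Theorem 3(b) gives a failure with one fixed prior, as close to the true prior as we wish.

(3) Theorem 3(b) matches Theorem 2(a) up to constants, in both arguments. Theorem 3(c) shows that Theorem 2(b) cannot be improved over the class of tempered models.

## 4 Learning Strategy

The excess information involves the unknown number $J(\Theta)$. A learner can still make it small, by preferring models with small $J$. The value $J(\tilde\Theta)$ can be estimated by sampling from the learned prior. Below, the optimization runs over any class of learned models that contains $\Theta$, and this may be the class of all of them.

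**Corollary 4 (Penalized likelihood).** *Assume (A1)–(A4). Let $\tilde\Theta_\gamma$ minimize*
$$\frac1{m+1}\sum_u\mathrm{KL}(P_u\|\tilde P_u)+\gamma J(\tilde\Theta)$$
*to within $\gamma^2$. Then there are alignments with $\operatorname{err}_r\to0$ for all $r$ as $\gamma\downarrow0$.*

By Theorem 3(a), near-minimizers of the unpenalized objective need not have this property.

For finite samples, let $H^D$ be the $L^2$ Sobolev space of order $D$, and define the kernel discrepancy
$$d_p(P,P')=\sup\Big\{\Big|\int\psi\,d(P-P')\Big| :\ \psi\in C_c^\infty(\mathbb R^D),\ \big\|(1+|\cdot|^2)^{-p}\psi\big\|_{H^D}\le1\Big\}.$$

**Corollary 5 (Finite samples).** *In the setting of Theorem 2(a), fix a sufficiently large $p$. Let $\hat P_u$ be the empirical law of $n$ independent observations from $P_u$, and let $t\ge1$. With probability at least $1-C/t^2$, every model that minimizes $J$ to within $n^{-1/2}$, subject to $\max_u d_p(\hat P_u,\tilde P_u)\le t/\sqrt n$, has an alignment with*
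$$\operatorname{err}_r\le C_r\,t^{1/2}\,n^{-1/4}\qquad\text{for all }r.$$

## 5 Proof

Constants never depend on the learned model. We write $\Rightarrow$ for weak convergence and $\tilde{\mathbb E}_0$ for expectation given $u=0$.

### 5.1 Proof of Theorem 1

Part (a) has four steps: *Denoising*, *Comparing*, *Identifying* and *Aligning*. A fifth step proves (b).

**(1) Denoising.** If $\tilde P_u\Rightarrow P_u$ along a sequence, then $\tilde\mu_u$ is tight. Every limit point $\mu'$ satisfies $\hat\mu'\hat\nu=\hat\mu_u\hat\nu$, so $\mu'=\mu_u$ by (A1). Thus $\tilde\mu_u\Rightarrow\mu_u$. By (A2), the joint law of $X=(X_o)_o$ given $u$ also converges to its true law.

Steps 2–4 specify a finite family $\mathcal T$ of test functions that depends only on $\Theta$. Each has the form $F(X)$, where $F$ and all its derivatives are bounded. Put
$$\delta=\max_{\phi\in\mathcal T}\max_u\Big|\int\phi\,d(\tilde\mu_u-\mu_u)\Big|,\qquad \omega(t)=t+\sup\{\delta:\varepsilon\le t\}.\tag{3}$$
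The preceding paragraph gives $\omega(0)=\omega(0+)=0$.

**(2) Comparing.** This step shows that the learned latents and the true reading of their output give nearly the same posterior for $u$.

Let $q_o(t)$ be the probability vector with entries proportional to $e^{\lambda_o(u)\cdot t}/Z_o(u)$. Under $\Theta$, the posterior of $u$ given $z_o$ is $q_o(X_o)$. Let $\tilde q_o$ be the posterior of $u$ given $\tilde z_o$ under $\tilde\Theta$. Include in $\mathcal T$ the functions
$$\phi_{o,u}=2\,q_o(X_o)_u-|q_o(X_o)|^2 .$$
In either model, $X_o$ is a function of the parents of $o$. Taking $u$ random and conditioning on these parents gives
$$\mathbb E\,\phi_{o,u}=\mathbb E|q_o(X_o)|^2,\qquad \tilde{\mathbb E}\,\phi_{o,u}=\tilde{\mathbb E}|\tilde q_o|^2-\tilde{\mathbb E}|\tilde q_o-q_o(X_o)|^2 .$$
Summing over the four views,
$$\beta^2:=\sum_o\tilde{\mathbb E}|\tilde q_o-q_o(X_o)|^2=J(\tilde\Theta)-J(\Theta)+\sum_o(\mathbb E-\tilde{\mathbb E})\phi_{o,u}\le\eta+4\delta.\tag{4}$$

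**(3) Identifying.** Fix a view and drop its index. By (A4), choose $K$ values of $u$ for which the vectors $\lambda(u)-\lambda(0)$ form a basis. For $p\in(0,\infty)^{m+1}$, define $\Lambda(p)\in\mathbb R^K$ by
$$(\lambda(u)-\lambda(0))\cdot\Lambda(p)=\log\frac{p_uZ(u)}{p_0Z(0)}\qquad\text{for the chosen }u.$$
Then $\Lambda(q(X))=X$. By (1), the vector $Y:=\Lambda(\tilde q)$ has the form $M\tilde T+c$ with $M$ a $K\times K$ matrix.

When $|X|\le r$, the point $q(X)$ lies in a compact subset of the open simplex, near which $\Lambda$ is Lipschitz. Therefore
$$\mathbf 1\{|X|\le r\}\min(1,|X-Y|)\le C_r\,|q(X)-\tilde q|.\tag{5}$$

For $g\in C_c^\infty(\mathbb R^K)$, the function $\Gamma(p)=p_0\,g(\Lambda(p))$ has bounded gradient on the positive orthant. Indeed, the ratios $p_0/p_u$ for the chosen $u$ are bounded where $\Lambda(p)\in\operatorname{supp}g$. Bayes' rule then gives
$$\big|\tilde{\mathbb E}_0[g(Y)-g(X)]\big|=(m+1)\Big|\tilde{\mathbb E}\big[\Gamma(\tilde q)-\Gamma(q(X))+(q(X)_0-\tilde q_0)g(X)\big]\Big|\le C_g\beta.\tag{6}$$

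Let $\sigma=\bigotimes_i\sigma_i$ be the true law of $T$ given $u=0$. The next lemma forces $M$ to be nearly a block permutation.

**Lemma 6.** *There are a finite set $\mathcal G\subset C_c^\infty(\mathbb R^K)$, a weak neighborhood $\mathcal N$ of $\sigma$ and a constant $C$ with the following property. Suppose that $Y=MS+c$ has law in $\mathcal N$, where $S$ has independent blocks $S_i\in\mathbb R^{k_i}$. Then $M$ is invertible, and some invertible block permutation matrix $A$ satisfies*
$$\|AM^{-1}-I\|\le C\tau,\qquad \tau=\max_{g\in\mathcal G}\Big|\mathbb E\,g(Y)-\int g\,d\sigma\Big|.$$

*Proof.* We begin with three facts.

*(F1) Neither $\sigma_i$ nor $\sigma$ is carried by an affine hyperplane.* For $\sigma_i$ this follows from (A3). For $\sigma$, use that a sum of independent variables is constant only if each term is.

*(F2) If $k_i\ge2$ and $v,v'\ne0$, the law of $(v\cdot t,v'\cdot t)$ under $\sigma_i$ is not equivalent to a product measure.* Otherwise it is equivalent to the product of its marginals. Both $v\cdot T_i$ and $v'\cdot T_i$ are nonconstant $C^1$ functions, so each marginal dominates Lebesgue measure on some interval. The joint law would then dominate Lebesgue measure on a rectangle. But it is carried by a $C^1$ curve, which is a null set.

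*(F3) If $i$ is not Gaussian, then $g\mapsto\int(g,\nabla g,tg)\,d\sigma_i$ maps $C_c^\infty$ onto $\mathbb R^{1+2k_i}$.* Otherwise $\partial_v\sigma_i=(v'\cdot t+c)\sigma_i$ in the sense of distributions, for some $(v,v',c)\neq0$. By (F1), $v\ne0$. Take a polynomial $P$ of degree at most two with $\partial_vP=v'\cdot t+c$. The measure $e^{-P}\sigma_i$ is invariant under translation along $v$, so it is the product of Lebesgue measure on $\mathbb Rv$ and a measure on $v^\perp$. For $k_i=1$ this makes $\sigma_i$ normal. For $k_i\ge2$ it contradicts (F2).

Call $g\in C_c^\infty(\mathbb R^{k_i})$ *centered* if $\int g\,d\sigma_i=0$. For every $i$, each of $\int\nabla g\,d\sigma_i$ and $\int tg\,d\sigma_i$ takes all values in $\mathbb R^{k_i}$ on centered functions. For Gaussian $i$ this follows from (F1) and integration by parts. For other $i$ it follows from (F3).

Choose $\rho_i\in C_c^\infty$ with $\int\rho_i\,d\sigma_i=1$. Choose a finite set $\mathcal G_i$ of centered functions whose vectors $\int(\nabla g,tg)\,d\sigma_i$ span those of all centered functions. Let $\mathcal G$ consist of the products $\prod_ig_i(t_i)$ with $g_i\in\mathcal G_i\cup\{\rho_i\}$.

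If the lemma fails, there is a sequence $Y_N\Rightarrow\sigma$ whose $N$-th term violates the conclusion with $C=N$. We pass to subsequences freely.

*The limiting decomposition.* A weak limit of laws carried by hyperplanes is carried by a hyperplane. So $M_N$ is invertible for large $N$, by (F1). Let $W_{N,j}$ be the row space of the $j$-th block row of $M_N^{-1}$. The projections of $Y_N$ onto these spaces are independent.

We may assume $W_{N,j}\to W_j$, with $\dim W_j=k_j$. The projections onto the $W_j$ are then independent under $\sigma$. If $\sum_j v_j=0$ with $v_j\in W_j$, each $v_j\cdot t$ is almost surely constant, so $v_j=0$. Hence $\mathbb R^K=\bigoplus_jW_j$. We claim that the $W_j$ are the coordinate blocks.

By (A4), the function $\kappa(\theta)=\log\int e^{\theta\cdot t}d\sigma=\sum_i\kappa_i(\theta_i)$ is finite on a convex set with nonempty interior. Work in a product neighborhood of an interior point $\theta^*$. The Hessian $H(\theta)=\operatorname{diag}(H_i(\theta_i))$ is the covariance of the tilted law $e^{\theta\cdot t-\kappa(\theta)}\sigma$. After a block-diagonal change of coordinates, $H(\theta^*)=I$.

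Tilting preserves the independence of the projections onto the $W_j$. Hence the $W_j$ are mutually orthogonal and invariant under every $H(\theta)$. The orthogonal projection $\Pi$ onto any one of them therefore satisfies
$$H_i(\theta_i)\,\Pi_{il}=\Pi_{il}\,H_l(\theta_l)\qquad\text{for all blocks }i,l.\tag{7}$$

If $k_i\ge2$, the matrices $H_i(\theta_i)$ have no common proper nonzero invariant subspace $V$. Otherwise $\kappa_i$ would split near $\theta_i^*$ as a sum over $V$ and $V^\perp$. The two projections would be independent under a law equivalent to $\sigma_i$, contrary to (F2).

Let $i\ne l$. Since $\Pi$ is symmetric, we may suppose that $i$ is not Gaussian. Setting $\theta_l=\theta_l^*$ in (7) shows that every $H_i(\theta_i)$ fixes each vector in the range of $\Pi_{il}$. A nonzero such vector gives an invariant line if $k_i\ge2$, and makes $\sigma_i$ normal if $k_i=1$. So $\Pi_{il}=0$.

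Now $\Pi_{ii}$ is a projection commuting with every $H_i(\theta_i)$, so it is $0$ or $I$. Each $W_j$ is thus a sum of blocks. There are as many spaces $W_j$ as blocks, which proves the claim.

*The linear rate.* By the claim, for large $N$ there is an invertible block permutation matrix $A_N$ such that
$$B_N:=A_NM_N^{-1}=I+G_N,$$
where $G_N\to0$ and $G_N$ has zero diagonal blocks. The vector $B_NY_N$ has independent blocks. By assumption $\alpha_N:=\|G_N\|>N\tau_N$, and we may assume $G_N/\alpha_N\to G$ with $\|G\|=1$.

For $\Phi\in\mathcal G$, Taylor's formula is uniform because $\Phi$ has compact support. With $Y_N\Rightarrow\sigma$ and $\tau_N=o(\alpha_N)$, it gives
$$\mathbb E\,\Phi(B_NY_N)=\int\Phi\,d\sigma+\alpha_N\int\nabla\Phi(t)\cdot Gt\,d\sigma+o(\alpha_N).\tag{8}$$
Fix $i\ne l$. Write $[g,g']$ for the left side of (8) when $\Phi=g(t_i)g'(t_l)\prod_{j\ne i,l}\rho_j(t_j)$. For $g_i\in\mathcal G_i$ and $g_l\in\mathcal G_l$, independence gives
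$$[g_i,g_l]\,[\rho_i,\rho_l]=[g_i,\rho_l]\,[\rho_i,g_l].$$
By (8), the right side is $O(\alpha_N^2)$ and $[\rho_i,\rho_l]\to1$. So the first-order coefficient of $[g_i,g_l]$ vanishes. Since $g_i$ and $g_l$ are centered, only two blocks of $G$ contribute to that coefficient:
$$\Big(\int\nabla g_i\,d\sigma_i\Big)^{\!\top}G_{il}\int tg_l\,d\sigma_l+\Big(\int\nabla g_l\,d\sigma_l\Big)^{\!\top}G_{li}\int tg_i\,d\sigma_i=0.$$
By bilinearity this holds for all centered $g_i,g_l$. One of the two indices, say $i$, is not Gaussian. By (F3), the two integrals involving $g_i$ can be prescribed independently. It follows that $G_{il}=G_{li}=0$. Hence $G=0$, a contradiction. ∎

Add the functions $g(X_o)$, $g\in\mathcal G$, to $\mathcal T$ for every view. Call a learned model *close* if $(\tilde P_u)_u$ lies in a sufficiently small weak neighborhood $\mathcal U$ of $(P_u)_u$ and $\beta$ is below a sufficiently small $\beta_0>0$.

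If $\tilde P_u\Rightarrow P_u$ and $\beta\to0$, then Step 1 and (6) give $Y\Rightarrow\sigma$ given $u=0$. So Lemma 6 applies to every close model, and $\tau\le C(\beta+\delta)$ by (6). With $B=AM^{-1}$ we have $BY=A\tilde T+Bc$ and
$$|X-BY|\le\|B\|\,|X-Y|+\|B-I\|\,|X|.$$
Combining this with (5), each view has a block permutation matrix $A^o$ and a vector $v^o$, independent of $r$, such that
$$\tilde{\mathbb E}\Big[\mathbf 1\{|X_o|\le r\}\min\big(1,|X_o-A^o\tilde T_o-v^o|^2\big)\Big]\le C_r(\beta+\delta)^2.\tag{9}$$

**(4) Aligning.** It remains to show that the permutations $\pi_o$ underlying the $A^o$ preserve the factors, and to merge them.

Consider the pairs $(o',o)=(ct,x),(st,x),(ct,y)$. In each pair, $z_{o'}$ is a part of $z_o$. Let $X_{o|o'}$ be the corresponding part of $X_o$, and put $\Delta=|X_{o'}-X_{o|o'}|$. Add the three functions $\Delta^2/(1+\Delta^2)$ to $\mathcal T$. They vanish almost surely under $\Theta$, so
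$$\tilde{\mathbb E}\min(1,\Delta^2)\le2\delta.\tag{10}$$

After shrinking $\mathcal U$ and $\beta_0$, the permutation $\pi_o$ extends $\pi_{o'}$ for every close model. Otherwise there is a sequence with $\tilde P_u\Rightarrow P_u$, $\beta\to0$ and $\pi_o(i)\ne\pi_{o'}(i)$ for a fixed $i$. Condition on $u=0$. By (9) and tightness, $(X_o)_i$ and $(X_{o'})_i$ differ by $o(1)$ in probability from functions of two different coordinates of $\tilde z_o$. Their joint limit law is therefore a product. By Step 1 this limit is the law of $(T_i,T_i)$. So $T_i$ is constant, contrary to (F1).

Thus $\pi_x$ preserves CC and SC, and hence DS. Likewise $\pi_y$ preserves CC, and hence SS. Define $a$ by using $(A^o,v^o)$ from the view $ct$ on CC, from $st$ on SC, from $x$ on DS and from $y$ on SS. On the event $|X_o|\le r$,
$$\min(1,|X_{o|o'}-a_{o'}|)\le\min(1,\Delta)+\mathbf 1\{|X_{o'}|\le r+1\}\min(1,|X_{o'}-a_{o'}|).$$
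Since $\delta$ is bounded, (4), (9) and (10) yield
$$\operatorname{err}_r(a)\le C_r\sqrt{\eta+\delta}\qquad\text{whenever }(\tilde P_u)_u\in\mathcal U.\tag{11}$$
This includes the case $\beta\ge\beta_0$, where any alignment works by (4) and $\operatorname{err}_r\le1$. Outside $\mathcal U$, the misfit $\varepsilon$ is bounded below, so (2) is again trivial. This proves (a).

**(5) The converse.** Sufficiency in (b) follows from (a). For necessity, suppose that $\varepsilon_N\to0$ and $\operatorname{err}_r(a_N)\to0$ for all $r$. Fix $o$ and put $V_N=(a_N)_o$. By Step 1, given $u$, the vector $V_N$ converges in law to the true conditional law $\sigma^u$ of $T_o$.

The vector $V_N$ is an invertible affine image of $\tilde T_o$. So the learned log-likelihood ratio of $\tilde z_o$, for $u$ against $0$, has the form $\ell_N=\theta_N\cdot V_N-c_N$. By Markov's inequality, $\Pr(\ell_N>s\mid0)\le e^{-s}$ and $\Pr(\ell_N<-s\mid u)\le e^{-s}$.

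Suppose that $(\theta_N,c_N)$ is unbounded. A normalized limit $(\theta,c)\ne0$ then satisfies $\theta\cdot t\le c$ almost surely under $\sigma^0$, and $\theta\cdot t\ge c$ almost surely under $\sigma^u$. These two laws are equivalent, so this contradicts (F1).

Hence the sequence is bounded. Testing against compactly supported functions shows that every limit point satisfies $\sigma^u=e^{\theta\cdot t-c}\sigma^0$. So $(\theta_N,c_N)$ converges to the true coefficients, and $\tilde q_o$ converges in law to the true posterior. Therefore $J(\tilde\Theta_N)\to J(\Theta)$. ∎

### 5.2 Proofs of Theorem 2 and the Corollaries

For tempered $\Theta$, every $\phi\in\mathcal T$ is a bounded smooth function of $w$ whose derivatives grow at most polynomially. We must bound $\delta$, and we may assume that $\varepsilon$ is small and positive.

Fix $u$ and drop it. Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on the unit ball. Put $\chi_R=\chi(\cdot/R)$ for $R\ge1$. Then
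$$\Big|\int\phi\,d(\tilde\mu-\mu)\Big|\le\Big|\int\phi\chi_R\,d(\tilde\mu-\mu)\Big|+\|\phi\|_\infty\Big(\Big|\int\chi_R\,d(\tilde\mu-\mu)\Big|+2\mu(|w|>R)\Big).$$
The tail probability is $O(R^{-j})$ for every $j$. So it suffices to treat $g=\phi\chi_R$ for $\phi\in\mathcal T\cup\{1\}$.

**(1) Laplace-type noise.** Let $\mathcal D$ be the differential operator with $\mathcal De^{i\zeta\cdot w}=e^{i\zeta\cdot w}/\hat\nu(\zeta)$, and put $\psi_R=\mathcal Dg$. Fourier inversion gives
$$\int g\,d(\tilde\mu-\mu)=\int\psi_R\,d(\tilde P-P).\tag{12}$$
For some $k\ge1$ we have $|\psi_R(w)|\le C(1+|w|)^k$ uniformly in $R$, and hence $\|\psi_R\|_\infty\le CR^k$. The law $P$ has all moments, because $\mu$ does and $\hat\nu$ is smooth. The identity $\tilde p-p=(\sqrt{\tilde p}-\sqrt p)^2+2\sqrt p\,(\sqrt{\tilde p}-\sqrt p)$ for densities bounds (12) by
$$\|\psi_R\|_\infty\varepsilon^2+2\|\psi_R\|_{L^2(P)}\,\varepsilon\le C(R^k\varepsilon^2+\varepsilon).$$
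Taking $R=\varepsilon^{-1/k}$ gives $\delta\le C\varepsilon$.

**(2) Gaussian noise.** At frequency $\zeta$, the characteristic functions of $\tilde\mu$ and $\mu$ differ by at most $\min(2,2\varepsilon e^{c|\zeta|^2})$. Fix an integer $s\ge1$. We have $|\hat g|\le CR^D$. Integration by parts gives $|\hat g(\zeta)|\le CR^k|\zeta|^{-D-2s-1}$ for some $k=k(s)\ge1$. Splitting the Fourier integral at $|\zeta|=L$ gives
$$\Big|\int g\,d(\tilde\mu-\mu)\Big|\le C\big(R^DL^D\varepsilon e^{cL^2}+R^kL^{-2s-1}\big).$$
Take $L^2=\log(1/\varepsilon)/(2c)$ and $R=L^{1/k}$. Then $\delta\le C_sL^{-2s}$, which completes the proof of Theorem 2. ∎

**(3) Corollary 4.** Compare the objective at $\tilde\Theta_\gamma$ with its value at $\Theta$. This gives $\eta\le\gamma$, and an average KL divergence of at most $4\gamma+\gamma^2$. The squared Hellinger distance is at most the KL divergence, so Theorem 1(a) applies. ∎

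**(4) Corollary 5.** For large $p$, the functions $\psi_R$ are bounded uniformly in $R$ in the norm that defines $d_p$. Letting $R\to\infty$ in (12) gives $\delta\le Cd$, where $d=\max_ud_p(P_u,\tilde P_u)$. Convergence in $d_p$ implies weak convergence. So (11) gives an alignment with $\operatorname{err}_r\le C_r\sqrt{\eta+d}$ for every learned model.

By Sobolev embedding, evaluation at $w$ is a linear functional of norm at most $C(1+|w|^2)^p$ on the weighted Hilbert space. Thus $\hat P_u-P_u$ is an average of $n$ independent, centered, square-integrable elements of its dual, and $\mathbb E\,d_p(\hat P_u,P_u)^2\le C/n$. Hence $\Theta$ is feasible with probability at least $1-C/t^2$. On that event, $\eta\le n^{-1/2}$ and $d\le2t/\sqrt n$. ∎

### 5.3 Proof of Theorem 3

The first two constructions use a diffeomorphism to imitate a random map.

**Lemma 7.** *Let $d\ge2$, and let $F:\mathbb R^d\times(0,1)^d\to\mathbb R^d$ be Borel and continuous almost everywhere. There are smooth diffeomorphisms $h_N$ of $\mathbb R^d$ such that $(z,h_N(z))\Rightarrow(z,F(z,U))$ whenever $z$ has a density. Here $U$ is uniform and independent of $z$.*

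*Proof.* Let $\{\cdot\}$ denote coordinate-wise fractional parts. The Riemann–Lebesgue lemma gives $(z,\{Nz\})\Rightarrow(z,U)$. So the Borel maps $z\mapsto F(z,\{Nz\})$ have the required limit. It remains to approximate a Borel map by diffeomorphisms in standard Gaussian measure.

First approximate it by a map that takes distinct constant values on finitely many disjoint closed cubes carrying most of the mass. Since $d\ge2$, some diffeomorphism sends the centers of the cubes to these values. Precompose it with a diffeomorphism that shrinks each cube into a small neighborhood of its center. ∎

We also use that $\mu_N\Rightarrow\mu'$ implies $\mu_N*\nu\to\mu'*\nu$ in total variation when $\nu$ has a density. This follows from Skorokhod's representation and the continuity of translation in $L^1$.

**(1) Complete failure.** For $M\in2\pi\mathbb N$ and each CC coordinate, take
$$\tilde Q_i(z)=e^{-z^2/2}(2+\sin z),\qquad \tilde T_i(z)=\big(z,\cos z,\dots,\cos((k_i-1)z)\big),$$
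$$\tilde\lambda_i(u)=\lambda_i(u)+(Mu,0,\dots,0).$$
This prior satisfies (A3). It satisfies (A4) for large $M$, since a suitable minor is a polynomial in $M$ that is nonzero at $M=0$. Given $u$, the law of $\tilde z_i-Mu$ does not depend on $M$.

Number the coordinates so that $1$ and $2$ belong to CC. Let $\hat u(z)$ be an element of $\{0,\dots,m\}$ nearest to $z_1/M$. Then $\Pr(\hat u=u)\to1$ as $M\to\infty$.

Let $F(z,U)$ apply to $U$ the true quantile functions of the CC coordinates given $\hat u(z)$. For each $M$, Lemma 7 provides $h$ such that, for every $u$, the laws of $(\tilde l_{cc},h(\tilde l_{cc}))$ and $(\tilde l_{cc},F(\tilde l_{cc},U))$ are within $1/M$ in Prokhorov distance. Given $u$, the centered $\tilde l_{cc}$ and $h(\tilde l_{cc})$ then converge to independent vectors, and the second has the true law of $l_{cc}$. Hence $\tilde\mu_u\Rightarrow\mu_u$ and $\varepsilon\to0$.

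The terms of $J(\tilde\Theta)$ for $x$, $y$ and $ct$ tend to $1$, while their true values are below $1$. The term for $st$ is unchanged. So $\eta$ has a positive limit, and Theorem 1(b) rules out recovery.

For Gaussian or Laplace noise, tightness of $\tilde\mu_u$ gives a uniform bound $|\log\tilde p_u(w)|\le C(1+|w|^2)$ on the observed densities. These densities converge in $L^1$. Dominated convergence then gives $\mathrm{KL}(P_u\|\tilde P_u)\to0$.

**(2) The square-root rate.** Take a small constant $c_1>0$ and put $t^2=c_1(\eta_0+\varepsilon_0)$. Reduce every conditional variance in CC by $c_1\eta_0$. Assumption (A4) persists, because it is an open condition.

Each term of $J$ is the maximum of $\mathbb E[2s(z_o)_u-|s(z_o)|^2]$ over simplex-valued functions $s$, and this integrand lies in $[-1,1]$. So $J$ is Lipschitz in the total variation distance between priors. Thus $\eta\le Cc_1\eta_0\le\eta_0$.

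By Lemma 7, choose $h_N$ with $(\tilde l_{cc},h_N(\tilde l_{cc}))\Rightarrow(\tilde l_{cc},\tilde l_{cc}+t\zeta)$, where $\zeta$ is an independent standard normal vector. Given $u$, the vector $\tilde l_{cc}+t\zeta$ has the true means, and its variances exceed the true ones by $c_1\varepsilon_0$. By data processing, $\limsup_N\varepsilon\le Cc_1\varepsilon_0<\varepsilon_0$.

The first entry of $X_{ct}$ is $h_N(\tilde l_{cc})_1$. For any sequence of alignments, the corresponding entry is $P_N(\tilde z_j)$, with $P_N$ a polynomial of degree at most two. Along a subsequence, $j$ is fixed and the coefficient vector of $P_N$ either tends to infinity or converges.

In the first case $|P_N(\tilde z_j)|\to\infty$ in probability, so the error is eventually bounded below by a positive constant. In the second case, with limit $P$, the portmanteau theorem gives
$$\liminf_N\operatorname{err}_r^2\ge\tilde{\mathbb E}\Big[\mathbf 1\{|T_{ct}(\tilde l_{cc}+t\zeta)|<r\}\min\big(1,|\tilde z_1+t\zeta_1-P(\tilde z_j)|^2\big)\Big]\ge ct^2.$$
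For the last inequality, restrict $\tilde l_{cc}$ to a small ball about $0$ and $\zeta$ to the unit ball, and integrate over $\zeta$ first. The constant does not depend on $P$. A large $N$ now proves (b).

**(3) Gaussian noise.** Choose integers $N_1\ge2,N_2,\dots$ inductively, each a large even multiple of the previous one, and put
$$g(s)=\sum_jN_j^{-j}\sin(N_js).$$
Let every true decoder be the identity, except that $z_1$ is replaced by $z_1+g(z_2)$ wherever it occurs. All derivatives of $g$ are bounded, so this model is tempered. The $j$-th learned model keeps the prior, so $\eta=0$, and reverses the sign of the $j$-th term of $g$.

The first entry of $X_{ct}$ is then $\tilde z_1-2N_j^{-j}\sin(N_j\tilde z_2)$. Restrict $\tilde l_{cc}$ to a small cube about $0$. Integrate first over $\tilde z_2$ if $\pi(1)=1$, and first over $\tilde z_1$ otherwise. For large $j$ this gives $\inf_a\operatorname{err}_r(a)\ge c_rN_j^{-j}$.

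To bound the misfit, write $g(s)=g_<(s)+G(N_js)$, where $g_<$ is the sum of the first $j-1$ terms and $G$ is smooth, real and $2\pi$-periodic. By the even-multiple condition, the learned model uses $g_<(s)+G(N_js+\pi)$.

Fix $u$. Let $\Psi(s,\theta)\in L^1(\mathbb R^D)$ be the density of the observation given $z_2=s$ when $z_1$ is shifted by $g_<(s)+G(\theta)$, multiplied by $p(z_2=s\mid u)$. The true and learned densities are
$$\int\Psi(s,N_js)\,ds\qquad\text{and}\qquad\int\Psi(s,N_js+\pi)\,ds .$$
The function $\Psi$ is entire in $s$. A standard Gaussian density whose mean has imaginary part $v$ has $L^1$ norm $e^{|v|^2/2}$. So for $|\operatorname{Im}s|\le1$ and real $\theta$,
$$\|\Psi(s,\theta)\|_1\le C_j\,p(z_2=\operatorname{Re}s\mid u),$$
where $C_j$ depends only on the prior and on $N_1,\dots,N_{j-1}$.

Expand $\Psi$ in a Fourier series in $\theta$. The zero mode contributes equally to the two densities. Moving the $s$-integral to $\operatorname{Im}s=\pm1$ bounds the $L^1$ contribution of mode $l\ne0$ by $C_je^{-|l|N_j}$. Hence
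$$\varepsilon^2\le\max_u\|P_u-\tilde P_u\|_1\le8C_je^{-N_j}.$$
Put $\varepsilon_j=e^{-N_j/4}$. Choose $N_j$ so large that $8C_je^{-N_j}\le\varepsilon_j^2$ and
$$N_j^{-j}=\big(4\log(1/\varepsilon_j)\big)^{-j}\ge j\,b(\varepsilon_j).$$
This proves (c). ∎

## 6 Conclusion

We extended the identifiability theorem for the summarization SCM from exact fits to all learned models. Under noise, a good fit does not by itself identify the latent factors. It does so exactly when the excess information of the learned prior vanishes, and a penalty on the prior enforces this. For tempered models, the resulting rates are optimal under both Laplace and Gaussian noise.

The analysis has limitations. The constants come from a compactness argument and are not explicit. As in [1], the noise law and the model sizes are known, and the variety assumption is required. We do not claim that the exponent in Corollary 5 is minimax, and we have not tested the penalty on summarization corpora.

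## References

[1] L. Chen, R. Zhang, W. Huang, W. Chen, J. Guo, X. Cheng. Inducing causal structure for abstractive text summarization. CIKM, 2023.

[2] L. Chen, W. Huang, R. Zhang, W. Chen, J. Guo, X. Cheng. A unified causal view of instruction tuning. arXiv:2402.06220.

[3] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS, 2020.

[4] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[5] X. Sun et al. Recovering latent causal factor for generalization to distributional shifts. NeurIPS, 2021.

[6] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. NeurIPS, 2021.

[7] M. Sahani. Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. arXiv:2612.49199.

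[8] Q. Lyu, X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. ICML, 2022.

[9] Y. Jiang. Finite-sample analysis of nonlinear independent component analysis: Sample complexity and identifiability bounds. arXiv:2604.08850.

[10] S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML, 2024.

[11] W. Nelson, M. Fumero, T. Karaletsos, F. Locatello. Statistical and structural identifiability in representation learning. ICLR, 2026.

[12] B. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. arXiv:2506.03784.

[13] D. Blackwell. Equivalent comparisons of experiments. Annals of Mathematical Statistics, 1953.

[14] T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. JASA, 2007.

[15] M. Burger, S. Osher. Convergence rates of convex variational regularization. Inverse Problems, 2004.

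[16] P. Comon. Independent component analysis, a new concept? Signal Processing, 1994.

[17] F. Theis. Towards a general independent subspace analysis. NIPS, 2006.

[18] A. Yeredor. Blind source separation via the second characteristic function. Signal Processing, 2000.

[19] S. Amari, J.-F. Cardoso. Blind source separation: Semiparametric statistical approach. IEEE Transactions on Signal Processing, 1997.

[20] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics, 1991.

[21] Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. Calculus of Variations and Partial Differential Equations, 2003.
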